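\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\mbf}{\mathbf}
\newcommand{\tv}{\tilde{\mathbf v}}
\numberwithin{equation}{section}

\begin{document}

\title{Collocation solvers of linear and nearly linear complexity for a one-sided variable-order space-fractional diffusion equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We develop two fast solvers for the indirect collocation discretization of a one-sided variable-order space-fractional diffusion equation on a uniform one-dimensional mesh with $N$ interior nodes. The order takes values in $[1,\alpha_{max}]$ with $\alpha_{max}<2$. Jia, Zheng and Wang solved an approximation of this system, with $k$ expansion terms, in $O(kN\log^3N)$ operations and $O(kN\log^2N)$ memory. If the order is H\"older continuous or of bounded variation and the diffusivity is bounded and nonnegative, our first solver attains any fixed algebraic accuracy $O(N^{-m})$, for every right-hand side, in $O(N\log\log N)$ operations. If all the data are piecewise $C^s$ and $m<s+2-\alpha_{max}$, our second solver attains this accuracy in $O(N)$ operations. For $C^2$ data it therefore retains the convergence rate of the collocation method at optimal cost. Both solvers use $O(\log^2N)$ working memory. For $m\ge1$ this is the least possible among one-pass solvers for arbitrary right-hand sides whose state depends continuously on the input, provided that the fractional term is nondegenerate on some interval. Operation counts refer to exact arithmetic.
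\end{abstract}

\section{Introduction}

Solute plumes in heterogeneous aquifers often have power-law tails, and space-fractional diffusion equations (sFDEs) are used to describe them \cite{MetKla}. When the medium changes from place to place, it is natural to let the fractional order change with it. Zheng and Wang \cite{ZheWan} analyzed such a variable-order sFDE and an indirect collocation method for it.

Discretizations of sFDEs have dense matrices. For a constant order on a uniform mesh these matrices are Toeplitz-like, so the fast Fourier transform (FFT) applies \cite{WanWanSir}. A variable order destroys this structure. Jia, Zheng and Wang \cite{JZW} approximated the collocation matrix by $O(k\log N)$ products of diagonal and Toeplitz matrices, where $k$ is the length of a binomial expansion. Their main theorem states that a divide-and-conquer method solves the approximated system in $O(kN\log^3N)$ operations and $O(kN\log^2N)$ memory. Their consistency analysis concerns the matrix entries and does not bound the error in the solution.

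Cheaper methods for variable-order operators have appeared since. Fang, Sun and Wang \cite{FSW} and Pang and Sun \cite{PanSun} used polynomial approximation on off-diagonal blocks. Zhang, Fang and Sun \cite{ZFS1,ZFS2} used exponential sums whose exponents do not depend on the order, and obtained $O(N\log^2N)$ operations and $O(\log^2N)$ working memory. Hierarchical matrices give linear complexity for a fixed expansion degree $q$; see \cite{LTK} for variable-order problems and \cite{DES} for Volterra operators. For instance, the algorithm of D\"olz, Egger and Shashkov \cite{DES} takes $O(q^2N)$ operations and $O(q\log N)$ active memory for asymptotically smooth kernels. However, a tolerance $N^{-m}$ calls for $q$ of order $\log N$. The cost is then of order $N\log N$, even with the usual choice of leaf size that reduces $q^2N$ to $qN$. We know of no smaller bound for the variable-order problem.

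In this paper we go below $N\log N$. We measure the error in the maximum norm against the solution of the unperturbed collocation system, and we count all setup work. The order satisfies $1\le\alpha(x)\le\alpha_{max}<2$, and the diffusivity is bounded and nonnegative.
\begin{itemize}
\item Let $\alpha$ be H\"older continuous or of bounded variation. For each fixed $m$ and every right-hand side, relative accuracy $O(N^{-m})$ is reached in $O(N\log\log N)$ operations and $O(\log^2N)$ working memory (Theorem \ref{thm:block}).
\item Let the order, the diffusivity and the source be piecewise $C^s$, and let $m<s+2-\alpha_{max}$. Then accuracy $O(N^{-m})$ is reached in $O(N)$ operations with the same memory (Theorem \ref{thm:linear}). For the $C^2$ data of \cite{JZW}, this removes every logarithm from the operation count and preserves the convergence rate (Corollary \ref{cor}).
\item In the setting of the first result, let $m\ge1$, and let $\alpha-1$ and the diffusivity be bounded away from zero on some interval. Then every one-pass solver of that accuracy whose state is a continuous function of the input needs memory of order $\log^2N$ (Theorem \ref{thm:lower}).
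\end{itemize}

Several ingredients are known. We use the trapezoidal exponential sums of \cite{BeyMon,McL}, with order-independent exponents as in \cite{ZFS1}, and the central interpolation between grids of Brandt and Lubrecht \cite{BraLub}. Our treatment of the order is a local version of the expansion in \cite{JZW}. Pan, Reif and Tate \cite{PRT} used fast polynomial arithmetic to weaken the dependence of multipole methods on the precision. Linear complexity at the discretization accuracy is known for other integral operators \cite{BraVen,DHS,Sau}, and the splitting into a local expansion and a smooth history is in the spirit of Greengard and Strain \cite{GreStr}.

The new bounds rest on three observations. First, on all but a few short blocks of the mesh, a bounded number of constant orders represents the variable order to any algebraic accuracy. Second, the $O(\log^2N)$ exponentials together need only $O(\log^2N\log\log N)$ Taylor terms on a block of $O(\log^2N)$ nodes. Third, for piecewise smooth data the discrete solution is locally close to polynomials, which makes it unnecessary to update the rapidly decaying exponentials at most nodes.

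Section 2 presents the model, the collocation system and its stability. Section 3 approximates the matrix entries. Sections 4 and 5 develop the two solvers, and Section 6 proves the lower bound for the memory.

\section{The variable-order sFDE and its collocation system}

\subsection{Model problem}

We consider the problem studied in \cite{JZW,ZheWan},
\begin{equation}\label{model}
-u''(x)-\frac{d(x)}{\Gamma(2-\alpha(x))}\int_0^x\frac{u''(y)}{(x-y)^{\alpha(x)-1}}\,dy=f(x),\quad x\in(0,1),\qquad u(0)=u(1)=0.
\end{equation}
Throughout, $0\le d(x)\le d_{max}$ and $1\le\alpha(x)\le\alpha_{max}$, where $\alpha_{max}\in(1,2)$. We set
\[
h=\frac1{N+1},\qquad x_i=ih,\qquad \gamma_i=2-\alpha(x_i),\qquad \gamma_*=2-\alpha_{max},
\]
so that $\gamma_i\in[\gamma_*,1]$. We use two assumptions.

\medskip\noindent\textbf{Assumption A.} There are $\sigma\in(0,1]$ and $C_\alpha>0$ such that $\sum_{i=1}^N|\gamma_{i+1}-\gamma_i|\le C_\alpha N^{1-\sigma}$ for all $N$.

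\medskip\noindent\textbf{Assumption B.} There are $s>0$ and a finite partition of $[0,1]$ such that, on each open piece, $f$, $d$ and $\alpha$ agree with $C^s$ functions on the closed piece. For noninteger $s$, $C^s$ is the H\"older space.

\medskip
Assumption A holds if $\alpha$ is H\"older continuous or of bounded variation. Assumption B implies Assumption A with $\sigma=\min\{s,1\}$.

We write $\|\cdot\|$ for the maximum norm and its induced matrix norm. The exponent $m>0$ is fixed, and all statements are for sufficiently large $N$. The letters $Q$ and $c$ denote positive constants that may depend on $m$ and on the constants in the assumptions, but not on $N$, on mesh indices, or on a variable exponent $g\in[\gamma_*,1]$. They depend on $f$ only in Section 5.

We work in exact arithmetic. An arithmetic operation, a comparison, or an evaluation of $f$, $d$, $\alpha$, $\Gamma$ or an elementary function has unit cost. The \emph{working memory} is the number of stored reals, apart from the input and the output vector. Neither solver reads the output vector while solving the linear system.

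\subsection{The indirect collocation method}

The method replaces $u''$ in \eqref{model} by a continuous piecewise linear function $v_h$ and imposes the equation at $x_0,\dots,x_{N+1}$. It then sets
\begin{equation}\label{post}
u_h(x)=U(x)-xU(1),\qquad U(x)=\int_0^x(x-y)v_h(y)\,dy.
\end{equation}
For $f,d,\alpha\in C^2[0,1]$ with $\alpha\not\equiv1$, the error estimate of \cite{ZheWan}, as recorded in \cite{JZW}, is
\begin{equation}\label{rate}
\max_{1\le i\le N}|u(x_i)-u_h(x_i)|=
\begin{cases}O(N^{-(3-\alpha_{max})}),&\alpha(0)>1,\\ O(N^{-2}),&\alpha(0)=1.\end{cases}
\end{equation}
We refer to \eqref{rate} only in Corollary \ref{cor}.

Let $v_i=v_h(x_i)$. Then $v_0=-f(0)$, and $\mbf v=(v_i)_{i=1}^{N+1}$ solves the lower triangular system \cite[Section 2.3]{JZW}
\begin{equation}\label{sys}
\mbf A\mbf v=\mbf b,\qquad \mbf A=\mbf I+\mbf K,\qquad K_{i,j}=a_i\,t_{i-j}(\gamma_i)\quad(j\le i),
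\end{equation}
where
\begin{equation}\label{rhs}
a_i=\frac{d(x_i)h^{\gamma_i}}{\Gamma(2+\gamma_i)},\qquad b_i=-f(x_i)+f(0)\,a_i\,\rho_i(\gamma_i).
\end{equation}
Here $t_0(g)=1$ and, for $k\ge1$,
\begin{equation}\label{tk}
\begin{aligned}
t_k(g)&=(k+1)^{1+g}-2k^{1+g}+(k-1)^{1+g}=g(1+g)\int_{-1}^1(1-|y|)(k+y)^{g-1}dy,\\
\rho_k(g)&=(1+g)k^g+(k-1)^{1+g}-k^{1+g}=g(1+g)\int_{-1}^0(1-|y|)(k+y)^{g-1}dy.
\end{aligned}
\end{equation}
For integers $k,n\ge1$ these formulas give
\begin{equation}\label{basic}
0\le\rho_k(g)\le t_k(g)\le4k^{g-1},\qquad \sum_{k=0}^{n-1}t_k(g)=n^{1+g}-(n-1)^{1+g}\le2n^g.
\end{equation}
Also $0\le a_i\le d_{max}h^{\gamma_i}\le QN^{-\gamma_*}$.

\subsection{Stability and postprocessing}

The following discrete Gronwall estimate reduces the error analysis to a bound for the residual.

\begin{lemma}\label{lem:stab}
We have $\|\mbf A\|+\|\mbf A^{-1}\|\le Q$. Moreover, let $\mbf A\mbf v=\mbf b$ and $\beta\ge\|\mbf b\|$. If $\|\mbf A\tv-\mbf b\|\le QN^{-m}(\beta+\|\tv\|)$, then $\|\tv-\mbf v\|\le QN^{-m}\beta$.
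\end{lemma}

\begin{proof}
The bound for $\|\mbf A\|$ follows from \eqref{basic}. Furthermore, $A_{i,i}\ge1$ and $|K_{i,i-k}|\le Qh(kh)^{\gamma_*-1}$ for $k\ge1$. For $\mu>0$ let $Z=\max_ie^{-\mu x_i}|v_i|$. Then
\[
Z\le\|\mbf b\|+QZ\sum_{k\ge1}h(kh)^{\gamma_*-1}e^{-\mu kh}\le\|\mbf b\|+Q\Gamma(\gamma_*)\mu^{-\gamma_*}Z.
\]
For a large fixed $\mu$ this gives $\|\mbf v\|\le2e^\mu\|\mbf b\|$, so $\|\mbf A^{-1}\|\le Q$. The residual bound now implies
$\|\tv-\mbf v\|\le QN^{-m}(\beta+\|\tv-\mbf v\|)$, and the last term is absorbed for large $N$.
\end{proof}

The values $U_i=U(x_i)$ in \eqref{post} satisfy
\[
U_0=0,\qquad U_1=\frac{h^2}6(2v_0+v_1),\qquad U_{i+1}-2U_i+U_{i-1}=\frac{h^2}6(v_{i-1}+4v_i+v_{i+1}).
\]
Two sweeps therefore overwrite $\mbf v$ with the nodal values of $u_h$, using $O(N)$ operations and $O(1)$ further memory. Let $\tilde u_h$ be obtained in the same way from $v_0$ and an approximation $\tv$. The Dirichlet Green's function of $-d^2/dx^2$ is nonnegative and has integral $x(1-x)/2$, so
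\begin{equation}\label{uerr}
\max_{0\le x\le1}|\tilde u_h(x)-u_h(x)|\le\tfrac18\|\tv-\mbf v\|.
\end{equation}

\section{Approximation of the collocation matrix}

Let $p\ge2$ be the least power of two with $e^{-p}\le(N+1)^{-m-1}$, so that $p=O(\log N)$. Set
\[
L=3p^2,\qquad \lambda_\ell=pe^{-\ell/p}\quad(0\le\ell<L),\qquad\lambda_L=0,\qquad z_\ell=e^{-\lambda_\ell}.
\]
The next lemma is a variant of the construction in \cite{BeyMon,McL}. We prove it because we need uniformity up to $g=1$, which corresponds to $\alpha=1$.

\begin{lemma}\label{lem:soe}
For $g\in[\gamma_*,1]$ there are weights $w_\ell(g)\ge0$, each computable in $O(1)$ operations, such that
\[
\Big|t_k(g)-\sum_{\ell=0}^Lw_\ell(g)z_\ell^{k-2}\Big|\le Qe^{-p}\quad(2\le k\le N),\qquad\sum_{\ell=0}^Lw_\ell(g)\le Q.
\]
\end{lemma}

\begin{proof}
Let $\beta=1-g$. We first find $\omega_\ell\ge0$ with
\begin{equation}\label{power}
\Big|x^{-\beta}-\sum_{\ell=0}^L\omega_\ell e^{-\lambda_\ell x}\Big|\le Qe^{-p},\qquad1\le x\le N+1.
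\end{equation}
For $\beta=0$ we take $\omega_L=1$ and all other weights zero. For $\beta>0$ and $\ell\in\mathbb Z$, put $\hat\lambda_\ell=pe^{-\ell/p}$ and $\hat\omega_\ell=\hat\lambda_\ell^\beta/(p\Gamma(\beta))$. The Fourier transform of $y\mapsto\exp(\beta y-xe^y)$ is $\Gamma(\beta-\mathrm i\xi)x^{-\beta+\mathrm i\xi}$. Rotating the path in Euler's integral by $\pm\pi/3$ gives $|\Gamma(\beta+\mathrm i\xi)|\le2\Gamma(\beta)e^{-\pi|\xi|/3}$. By Poisson summation,
\[
\Big|x^{-\beta}-\sum_{\ell\in\mathbb Z}\hat\omega_\ell e^{-\hat\lambda_\ell x}\Big|\le4\sum_{n\ge1}e^{-2\pi^2np/3}\le Qe^{-p}.
\]
Since $\Gamma(\beta)\ge1$, the terms with $\ell<0$ sum to at most $\int_{\ln p}^\infty e^y\exp(-e^y)\,dy=e^{-p}$. We drop them. For $\ell\ge L$ we have $\hat\lambda_\ell x\le pe^{-2p}\le e^{-p}$, and these terms have total weight
\[
\omega_L:=\sum_{\ell\ge L}\hat\omega_\ell=\frac{\hat\omega_L}{1-e^{-\beta/p}}\le\frac2{\Gamma(1+\beta)}\le3.
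\]
Replacing their exponents by zero causes an error of at most $3e^{-p}$. With $\omega_\ell=\hat\omega_\ell$ for $0\le\ell<L$ we obtain \eqref{power}.

Inserting \eqref{power} into \eqref{tk} gives the first assertion with
\[
w_\ell(g)=g(1+g)\,\omega_\ell\,z_\ell\Big(\frac{1-z_\ell}{\lambda_\ell}\Big)^2,
\]
where the quotient equals $1$ for $\ell=L$. The second assertion follows by taking $k=2$.
\end{proof}

We next separate the variable order from the lag $i-j$. A \emph{block} is a set of consecutive indices. Let $\eta=N^{-\sigma/2}$. We call a block \emph{flat} if any two of its values $\gamma_i$ differ by at most $\eta$. For a flat block we choose an interval of length $\eta$ in $[\gamma_*,1]$ that contains these values. Let $g_1,\dots,g_\nu$ be equally spaced nodes of this interval, including its endpoints, where
\[
\nu=\lceil2(m+4)/\sigma\rceil,
\]
and let $\pi_1,\dots,\pi_\nu$ be the Lagrange basis. The number $\nu$ does not depend on $N$.

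\begin{lemma}\label{lem:flat}
Under Assumption A, any family of disjoint blocks contains at most $C_\alpha N^{1-\sigma/2}$ blocks that are not flat. For $i$ in a flat block and $0\le k\le N$,
\[
\Big|t_k(\gamma_i)-\sum_{\kappa=1}^\nu\pi_\kappa(\gamma_i)t_k(g_\kappa)\Big|\le QN^{-m-1},\qquad\sum_{\kappa=1}^\nu|\pi_\kappa(\gamma_i)|\le Q.
\]
\end{lemma}

\begin{proof}
A block that is not flat contributes more than $\eta$ to the sum in Assumption A. This proves the first assertion. By \eqref{tk}, $|\partial_g^\nu t_k(g)|\le4(N+1)^2\ln^\nu(N+1)\le QN^3$. The interpolation error is thus at most $Q\eta^\nu N^3\le QN^{-m-1}$. The Lebesgue constant depends only on $\nu$.
\end{proof}

\section{A fast block solver for arbitrary right-hand sides}

Let $B=p^2$. We divide $\{1,\dots,N+1\}$ into the blocks $I_n=\{nB+1,\dots,(n+1)B\}$, $n\ge0$, the last of which may be shorter. We put $I_n=\emptyset$ for $n<0$. For $j\in I_n$ let $\xi_j=(j-1-nB)/B\in[0,1)$. Our aim is to process each flat block in $O(B\log B)$ operations.

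Let $\Lambda_\ell=B\lambda_\ell$ and $E_q(x)=\sum_{k<q}x^k/k!$. We give each exponential its own Taylor length:
\[
q_\ell=\begin{cases}
p,&\Lambda_\ell>e^{-1},\\
\lceil p/k\rceil,&e^{-k-1}<\Lambda_\ell\le e^{-k}\ \text{ for an integer }k\ge1,\\
1,&\ell=L.
\end{cases}
\]

\begin{lemma}\label{lem:taylor}
We have $\sum_{\ell=0}^Lq_\ell\le QB\log B$. If $i\in I_n$, $j\in I_{n'}$ and $n-n'\ge6$, then for all $\ell$
\begin{equation}\label{sep}
\big|z_\ell^{i-j-2}-z_\ell^{(n-n')B-2}E_{q_\ell}(-\Lambda_\ell\xi_i)E_{q_\ell}(\Lambda_\ell\xi_j)\big|\le2e^{-p}.
\end{equation}
\end{lemma}

\begin{proof}
For $\ell<L$ the numbers $\ln\Lambda_\ell$ lie in $[-3p,3\ln p]$ and have spacing $1/p$. Hence $O(p\log p)$ of them exceed $-1$, and each interval $(-k-1,-k]$ contains at most $p$ of them. Therefore
\[
\sum_\ell q_\ell\le Qp^2\log p+p\sum_{k=1}^{3p}\Big(\frac pk+1\Big)+1\le Qp^2\log p.
\]
To prove \eqref{sep} we omit the index $\ell$. We have
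\[
z^{i-j-2}=z^{(n-n')B-2}e^{-\Lambda\xi_i}e^{\Lambda\xi_j},\qquad z^{(n-n')B-2}\le e^{-5\Lambda}.
\]
For $|x|\le\Lambda$ we have $|E_q(x)|\le e^\Lambda$ and $|e^x-E_q(x)|\le e^\Lambda\Lambda^q/q!$. The left side of \eqref{sep} is thus at most
\[
2e^{-3\Lambda}\Lambda^q/q!\le2\min\{3^{-q},\Lambda^q\}\le2e^{-p},
\]
where we used $(3\Lambda)^q/q!\le e^{3\Lambda}$ and the definition of $q_\ell$.
\end{proof}

\begin{lemma}\label{lem:vander}
Let $\mbf V=((j/B)^k)_{0\le j<B,\ 0\le k<p}$. After $O(p^3)$ operations of precomputation, both $\mbf V$ and $\mbf V^T$ can be applied exactly in $O(B\log B)$ operations. The memory used is $O(B)$.
\end{lemma}

\begin{proof}
Applying $\mbf V$ means evaluating a polynomial $P$ of degree less than $p$ at the points $j/p^2$. Let $\mathcal L_l$ be the Lagrange basis for the $p$ integers $l=1-p/2,\dots,p/2$. Write $j=pj_1+j_2$ with $0\le j_1,j_2<p$. Interpolating $y\mapsto P((j_1+y)/p)$ gives the identity
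\[
P\Big(\frac j{p^2}\Big)=\sum_{l=1-p/2}^{p/2}\mathcal L_l\Big(\frac{j_2}p\Big)P\Big(\frac{j_1+l}p\Big).
\]
We precompute the $p^2$ numbers $\mathcal L_l(j_2/p)$. The right side involves only $2p-1$ values of $P$, and for fixed $j_2$ it is a Toeplitz product. Thus, up to a permutation of rows, $\mbf V=\mbf C\mbf V_0$. Here $\mbf V_0$ has size $(2p-1)\times p$, and $\mbf C$ is a stack of $p$ Toeplitz matrices of size $p\times(2p-1)$. The matrix $\mbf V_0$ and its transpose are applied in $O(p^2)$ operations. The matrix $\mbf C$ and its transpose are applied in $O(p^2\log p)$ operations by the FFT.
\end{proof}

Suppose that $\tilde v_j$ has been computed for $j\le nB$. We represent the distant history by the numbers
\[
Y_\ell^n=\sum_{n'\le n-6}z_\ell^{(n-n')B-2}\sum_{j\in I_{n'}}E_{q_\ell}(\Lambda_\ell\xi_j)\tilde v_j,\qquad0\le\ell\le L.
\]
They vanish for $n\le5$, and for $n\ge6$ they satisfy
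\begin{equation}\label{update}
Y_\ell^n=z_\ell^BY_\ell^{n-1}+z_\ell^{6B-2}\sum_{k<q_\ell}\frac{\Lambda_\ell^k}{k!}\mu_k,\qquad\mu_k=\sum_{j\in I_{n-6}}\xi_j^k\tilde v_j.
\end{equation}
For $i\in I_n$ and $g\in[\gamma_*,1]$ define
\begin{equation}\label{field}
F_i(g)=\sum_{j\in I_{n-5}\cup\dots\cup I_{n-1}}t_{i-j}(g)\tilde v_j+\sum_{\ell=0}^Lw_\ell(g)Y_\ell^nE_{q_\ell}(-\Lambda_\ell\xi_i).
\end{equation}
Let $\mbf K_n$ be the diagonal block of $\mbf K$ indexed by $I_n$. If $I_n$ is flat, we approximate $\mbf K_n$ by
\[
\tilde{\mbf K}_n=\sum_{\kappa=1}^\nu\operatorname{diag}\big(a_i\pi_\kappa(\gamma_i)\big)_{i\in I_n}\mbf T(g_\kappa),
\]
where $\mbf T(g)$ is the lower triangular Toeplitz matrix with entries $t_{i-j}(g)$.

\paragraph{Algorithm 1.} Let $k_0=\lceil2m/\gamma_*\rceil$. For $n=0,1,\dots$ perform the following steps.
\begin{enumerate}
\item If $n\ge6$, compute the numbers $Y_\ell^n$ by \eqref{update}.
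\item If $I_n$ is flat, set
\[
c_i=b_i-a_i\sum_{\kappa=1}^\nu\pi_\kappa(\gamma_i)F_i(g_\kappa)\quad(i\in I_n),\qquad
\tv|_{I_n}=\sum_{k=0}^{k_0-1}(-\tilde{\mbf K}_n)^k\mbf c.
\]
\item If $I_n$ is not flat, set $c_i=b_i-a_iF_i(\gamma_i)$ and solve $(\mbf I+\mbf K_n)\tv|_{I_n}=\mbf c$ by forward substitution, generating each matrix entry when it is needed.
\end{enumerate}

\begin{theorem}\label{thm:block}
Let Assumption A hold and fix $m>0$. For every $\mbf b\in\mathbb R^{N+1}$, Algorithm 1 reads $\mbf b$ once and returns $\tv$ with
\[
\|\tv-\mbf A^{-1}\mbf b\|\le QN^{-m}\|\mbf b\|.
\]
Including all setup, it uses $O(N\log\log N)$ operations and $O(\log^2N)$ working memory.
\end{theorem}

\begin{proof}
\emph{Accuracy.} By Lemmas \ref{lem:soe} and \ref{lem:taylor}, the coefficient of each $\tilde v_j$, $j\le nB$, in $F_i(g)$ differs from $t_{i-j}(g)$ by at most $Qe^{-p}$. Hence
\[
\Big|F_i(g)-\sum_{j\le nB}t_{i-j}(g)\tilde v_j\Big|\le QN^{-m}\|\tv\|.
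\]
Together with Lemma \ref{lem:flat}, this shows for both kinds of blocks that
\begin{equation}\label{cerr}
\Big|c_i-b_i+\sum_{j\le nB}K_{i,j}\tilde v_j\Big|\le QN^{-m}\|\tv\|,\qquad i\in I_n.
\end{equation}
In particular $\|\mbf c\|\le\|\mbf b\|+Q\|\tv\|$.

In Step 3 the local system is solved exactly. In Step 2, Lemma \ref{lem:flat} and \eqref{basic} give
\[
\|\tilde{\mbf K}_n-\mbf K_n\|\le QN^{-m},\qquad\|\tilde{\mbf K}_n\|\le QBN^{-\gamma_*}\le N^{-\gamma_*/2}.
\]
Since $(\mbf I+\tilde{\mbf K}_n)\tv|_{I_n}-\mbf c=-(-\tilde{\mbf K}_n)^{k_0}\mbf c$, we obtain
\[
\|(\mbf I+\mbf K_n)\tv|_{I_n}-\mbf c\|\le N^{-m}\|\mbf c\|+QN^{-m}\|\tv\|.
\]
With \eqref{cerr} this yields $\|\mbf A\tv-\mbf b\|\le QN^{-m}(\|\mbf b\|+\|\tv\|)$. Lemma \ref{lem:stab} gives the error bound.

\emph{Operations.} By Lemma \ref{lem:vander}, the moments $\mu_0,\dots,\mu_{p-1}$ cost $O(B\log B)$. The rest of \eqref{update} costs $O(\sum_\ell q_\ell)=O(B\log B)$.

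Fix $g$. The first sum in \eqref{field}, for all $i\in I_n$, is a Toeplitz product of size at most $B\times5B$. The second sum is a polynomial in $\xi_i$ of degree less than $p$. Its coefficients cost $O(\sum_\ell q_\ell)$, and Lemma \ref{lem:vander} gives its values. So the vector $(F_i(g))_{i\in I_n}$ costs $O(B\log B)$, including the generation of the $t_k(g)$ and $w_\ell(g)$.

A flat block requires $\nu$ such vectors and fewer than $k_0\nu$ further Toeplitz products, and therefore $O(B\log B)$ operations. Any other block requires at most $B$ such vectors and one forward substitution, and therefore $O(B^2\log B)$ operations. By Lemma \ref{lem:flat} the total is
\[
O\big(N\log B+N^{1-\sigma/2}B^2\log B+p^3\big)=O(N\log\log N).
\]

\emph{Memory.} We store the six preceding blocks of $\tv$, the $L+1$ numbers $Y_\ell^n$, and a bounded number of arrays of length $O(B)$. In Step 3 the exponents $\gamma_i$ are treated one at a time. The working memory is thus $O(p^2)=O(\log^2N)$.
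\end{proof}

\section{A linear-complexity solver for piecewise smooth data}

In this section Assumption B holds, $\sigma=\min\{s,1\}$, and $\mbf b$ is given by \eqref{rhs}. Then $\|\mbf b\|+\|\mbf v\|\le Q$ by \eqref{basic} and Lemma \ref{lem:stab}. We write $\nabla v_i=v_i-v_{i-1}$.

\subsection{Regularity of the discrete solution}

The function $u''$ can be singular at $x=0$ and at the breakpoints of the data. The next lemma shows that the discrete solution is regular at a short distance from these points. It makes no assumption on $u$.

\begin{lemma}\label{lem:reg}
For every $\delta>0$ there is an integer $r\ge1$, depending only on $s$, $\gamma_*$ and $\delta$, such that
\[
|\nabla^rv_i|\le QN^{-s+\delta}
\]
whenever $[x_i-N^{-1/2},x_i]$ lies in one open piece of the partition. Here $Q$ also depends on $\delta$.
\end{lemma}

\begin{proof}
Let $n_0=\lceil s/\gamma_*\rceil$, $R=\lceil N^\vartheta\rceil$ and $H=hR^{n_0+1}$. We fix $\vartheta>0$ so small that, for large $N$,
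\begin{equation}\label{small}
H\le N^{-1/2},\qquad RH^\sigma=o(1),\qquad RH^s\le N^{-s+\delta}.
\end{equation}
Consider the shrinking windows
\[
W_n=\{j:\ i-R^{n_0+1-n}<j\le i\},\qquad0\le n\le n_0.
\]
For $0<\varepsilon\le2$, we say that a sequence belongs to $\mathcal P(W,\varepsilon)$ if, on $W$, it is bounded by $Q$ and lies within $Q\varepsilon$ of a polynomial in $j$ whose degree is bounded in terms of $s,\gamma_*,\delta$. This property is preserved by a bounded number of sums and products. By Taylor's theorem, $f(x_j)$, $d(x_j)$ and $\gamma_j$ belong to $\mathcal P(W_0,H^s)$. We prove by induction that
\begin{equation}\label{claim}
v\in\mathcal P(W_n,\varepsilon_n),\qquad\varepsilon_n=RH^s+H^{n\gamma_*},\qquad0\le n\le n_0.
\end{equation}
For $n=0$ the zero polynomial suffices. For the inductive step we write \eqref{sys} as
\begin{equation}\label{fixed}
v_j=-f(x_j)-d(x_j)\Phi_j(\gamma_j),\qquad
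\Phi_j(g)=\frac{h^g}{\Gamma(2+g)}\Big[\sum_{l=1}^jt_{j-l}(g)v_l-f(0)\rho_j(g)\Big].
\end{equation}
By \eqref{basic}, $|\Phi_j(g)|\le Q$.

\emph{Step 1: a fixed exponent.} Let $v_l=P(l)+e_l$ on $W_n$, where $P$ is the polynomial provided by \eqref{claim}. Then $|e_l|\le Q\varepsilon_n$ and $|P(l)|\le Q$ on $W_n$. Let $M=R^{n_0-n}$, $l_0=\min W_n$ and $k_1=M(R-1)$. For $j\in W_{n+1}$ we have $k_1\le j-l_0<k_1+M$. Omitting the argument $g$, we split
\begin{equation}\label{four}
\sum_{l=1}^jt_{j-l}v_l=\sum_{l=1}^{l_0-1}t_{j-l}v_l+\sum_{k=0}^{k_1}t_kP(j-k)+\sum_{k=k_1+1}^{j-l_0}t_kP(j-k)+\sum_{l=l_0}^jt_{j-l}e_l.
\end{equation}
Fix an integer $q'\ge(s+1)/\vartheta$. For real $k\ge2$, \eqref{tk} gives $|\partial_k^{q'}t_k|+|\partial_k^{q'}\rho_k|\le Q(k-1)^{-q'}$. On any interval of length $M$ in $[k_1,\infty)$, the functions $t_k$ and $\rho_k$ therefore lie within $QR^{-q'}\le QN^{-s-1}$ of Taylor polynomials in $k$ of degree less than $q'$.

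We make this replacement in $\rho_j$, in each term of the first sum on the right of \eqref{four}, and in the third sum, where we use the interval $[k_1,k_1+M]$. The total change is at most $QN^{-s}\le QH^s$. The first sum and $\rho_j$ become polynomials in $j$ of bounded degree. So does the third sum, by the formula for sums of powers. The second sum is already such a polynomial. By \eqref{basic}, the fourth sum multiplied by $h^g$ is at most $QH^{\gamma_*}\varepsilon_n\le Q\varepsilon_{n+1}$ in absolute value. Hence, uniformly in $g\in[\gamma_*,1]$,
\begin{equation}\label{frozen}
\Phi(g)\in\mathcal P(W_{n+1},\varepsilon_{n+1}).
\end{equation}

\emph{Step 2: the variable exponent.} The oscillation of $\gamma_j$ on $W_0$ is at most $QH^\sigma$. By \eqref{small}, these values lie in an interval $[g',g'+1/R]\subset[\gamma_*,1]$. We interpolate $\Phi_j$ at $\nu'\ge2$ equally spaced nodes $g'_\kappa$ of this interval, with Lagrange basis $\pi'_\kappa$, where $\nu'\ge(s+3)/\vartheta$ is fixed.

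The function $\Gamma(2+g)\Phi_j(g)$ is a sum of $O(N)$ bounded multiples of $k(hk)^g$ or $(1+g)(hk)^g$, with $1\le k\le N+1$. Thus $|\partial_g^{\nu'}\Phi_j|\le QN^3$, and
\[
\Big|\Phi_j(\gamma_j)-\sum_\kappa\pi'_\kappa(\gamma_j)\Phi_j(g'_\kappa)\Big|\le QN^3R^{-\nu'}\le QH^s.
\]
Each $\pi'_\kappa(\gamma_j)$ is a fixed polynomial in $R(\gamma_j-g')\in[0,1]$, and the latter sequence belongs to $\mathcal P(W_0,RH^s)$. By \eqref{frozen} and \eqref{fixed}, $v\in\mathcal P(W_{n+1},\varepsilon_{n+1})$. This proves \eqref{claim}.

Finally, $\varepsilon_{n_0}\le2RH^s\le2N^{-s+\delta}$. Choose $r$ larger than the degree bound for $n=n_0$. For large $N$ the window $W_{n_0}$ has $R>r$ elements, and $\nabla^r$ annihilates the approximating polynomial. The lemma follows.
\end{proof}

\subsection{The algorithm and its complexity}

Let $m<s+\gamma_*$. Increasing $m$ if necessary, we may assume $m\ge s$, and we use this $m$ in Section 3. Put $\delta=(s+\gamma_*-m)/3$, take $r$ from Lemma \ref{lem:reg}, and set
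\[
\theta=\min\Big\{\frac\delta{2r+2},\frac\sigma6\Big\},\qquad S=\lceil N^\theta\rceil,\qquad q=\Big\lceil\frac{m+1}\theta\Big\rceil,\qquad\tau=N^{-s+2\delta}.
\]
We now use blocks $i_0<i\le i_0+S$, where $i_0$ is a multiple of $S$. The last block may again be shorter.

The values $\tilde v_1,\tilde v_2,\dots$ are computed in order. Put $\psi_i=\tilde v_{i-2}$ for $i\ge3$ and $\psi_i=0$ for $i\le2$. By Lemma \ref{lem:soe}, the history in row $i$ is described by the modes
\[
y_\ell(i)=\sum_{k\ge0}z_\ell^k\psi_{i-k}=z_\ell y_\ell(i-1)+\psi_i.
\]
Let $\zeta_\ell=1-z_\ell$. We call a mode \emph{slow} if $\zeta_\ell\le S^{-2}$ and \emph{fast} otherwise. We define approximations $\tilde y_\ell(i)$ for all rows, although the algorithm forms them explicitly in only a few.

For the slow modes we use the moments $\mu_n(i)=\sum_{i_0<j\le i}\binom{i-j}n\psi_j$, $0\le n<q$. They start from zero in each block and satisfy
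\[
\mu_0(i)=\mu_0(i-1)+\psi_i,\qquad\mu_n(i)=\mu_n(i-1)+\mu_{n-1}(i-1)\quad(n\ge1).
\]
For slow $\ell$ we set
\begin{equation}\label{slow}
\tilde y_\ell(i)=\sum_{n<q}(-\zeta_\ell)^n\Big[\binom{i-i_0}nY_\ell+\mu_n(i)\Big].
\end{equation}
The number $Y_\ell$ is initially zero. At the end of each block it is updated by
\begin{equation}\label{slowup}
Y_\ell\leftarrow z_\ell^SY_\ell+\sum_{n<q}(-\zeta_\ell)^n\mu_n(i_0+S).
\end{equation}

We call row $i$ \emph{quiet} if $|\nabla^r\psi_j|\le\tau$ for all $i-S^3<j\le i$. This test involves only values already computed. It costs $O(1)$ per row if we remember the last index at which the inequality failed. For fast $\ell$ we set $\tilde y_\ell(0)=0$ and
\begin{equation}\label{fast}
\tilde y_\ell(i)=\begin{cases}
\displaystyle\sum_{n<r}\frac{(-z_\ell)^n}{\zeta_\ell^{n+1}}\nabla^n\psi_i,&\text{if row $i$ is quiet},\\[3ex]
z_\ell\tilde y_\ell(i-1)+\psi_i,&\text{otherwise}.
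\end{cases}
\end{equation}
Finally, let $G_i(g)=\sum_{\ell=0}^Lw_\ell(g)\tilde y_\ell(i)$.

\paragraph{Algorithm 2.} For $i=1,\dots,N+1$ perform the following steps.
\begin{enumerate}
\item If row $i$ is quiet and its block is flat, set $\tilde G_i=\sum_{\kappa=1}^\nu\pi_\kappa(\gamma_i)G_i(g_\kappa)$, evaluated by \eqref{cheap} below. Otherwise set $\tilde G_i=G_i(\gamma_i)$.
\item Set $\tilde v_i=\big(b_i-a_it_1(\gamma_i)\psi_{i+1}-a_i\tilde G_i\big)/(1+a_i)$.
\item If $i=i_0+S$, apply \eqref{slowup} and reset the moments.
\end{enumerate}

\begin{theorem}\label{thm:linear}
Let Assumption B hold, let $\mbf b$ be given by \eqref{rhs}, and fix $0<m<s+2-\alpha_{max}$. Algorithm 2 returns $\tv$ with
\[
\|\tv-\mbf v\|\le QN^{-m}.
\]
Including all setup, it uses $O(N)$ operations and $O(\log^2N)$ working memory. It does not need the locations of the breakpoints.
\end{theorem}

\begin{proof}
\emph{Slow modes.} For $0\le k\le S$, Taylor's theorem applied to $(1-\zeta)^k$ gives
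\[
\Big|z_\ell^k-\sum_{n<q}\binom kn(-\zeta_\ell)^n\Big|\le\binom kq\zeta_\ell^q\le S^{-q}\le N^{-m-1}.
\]
Induction over the blocks in \eqref{slowup} yields $|Y_\ell-y_\ell(i_0)|\le i_0N^{-m-1}\|\tv\|$, and hence $|Y_\ell|\le2i_0\|\tv\|$. We compare \eqref{slow} with the identity
\[
y_\ell(i)=z_\ell^{i-i_0}y_\ell(i_0)+\sum_{i_0<j\le i}z_\ell^{i-j}\psi_j
\]
and obtain
\begin{equation}\label{slowerr}
|\tilde y_\ell(i)-y_\ell(i)|\le QN^{-m}\|\tv\|.
\end{equation}

\emph{Fast modes.} The recurrence for $y_\ell$ reads $y_\ell=\psi/\zeta_\ell-(z_\ell/\zeta_\ell)\nabla y_\ell$. Using it $r$ times, we find in a quiet row that
\[
y_\ell(i)-\tilde y_\ell(i)=\Big(-\frac{z_\ell}{\zeta_\ell}\Big)^r\sum_{k\ge0}z_\ell^k\nabla^r\psi_{i-k}.
\]
For $k<S^3$ the differences are at most $\tau$ in absolute value. The remaining ones are at most $2^r\|\tv\|$, and $z_\ell^{S^3}\le e^{-S}$. Since $\zeta_\ell^{-r-1}\le S^{2r+2}\le QN^\delta$ and $-s+3\delta=\gamma_*-m$, it follows that
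\begin{equation}\label{fasterr}
|\tilde y_\ell(i)-y_\ell(i)|\le QN^\delta\big(\tau+2^re^{-S}\|\tv\|\big)\le QN^{\gamma_*-m}(1+\|\tv\|).
\end{equation}
In any other row, the error is $z_\ell$ times the error in the preceding row. The initial error is zero, so \eqref{fasterr} holds for all $i$.

\emph{Accuracy.} Recall that $a_i\le QN^{-\gamma_*}$. By Lemma \ref{lem:soe}, \eqref{slowerr} and \eqref{fasterr},
\[
a_i\Big|G_i(g)-\sum_{j=1}^{i-2}t_{i-j}(g)\tilde v_j\Big|\le QN^{-m}(1+\|\tv\|),\qquad g\in[\gamma_*,1].
\]
Lemma \ref{lem:flat} and Step 2 now give $\|\mbf A\tv-\mbf b\|\le QN^{-m}(1+\|\tv\|)$. The error bound follows from Lemma \ref{lem:stab}.

\emph{Number of exceptional rows.} We call a row exceptional if it is not quiet or its block is not flat. Since $m\ge s$, the error bound and Lemma \ref{lem:reg} give
\[
|\nabla^r\tilde v_j|\le QN^{-s+\delta}+2^rQN^{-m}\le\tau
\]
for every index $j$ covered by that lemma. The other indices lie in a bounded number of blocks of length $O(N^{1/2})$. Hence only $O(N^{1/2}+S^3)=O(N^{1/2})$ rows are not quiet. By Lemma \ref{lem:flat}, at most $C_\alpha SN^{1-\sigma/2}$ rows lie in blocks that are not flat. As $\theta\le\sigma/6$, there are $O(N^{1-\theta})$ exceptional rows.

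\emph{Operations and memory.} In a row that is not exceptional, \eqref{slow} and \eqref{fast} give
\begin{equation}\label{cheap}
G_i(g_\kappa)=\sum_{n<r}C_{\kappa,n}\nabla^n\psi_i+\sum_{n<q}\Big[C'_{\kappa,n}\binom{i-i_0}n+C''_{\kappa,n}\mu_n(i)\Big],
\end{equation}
where
\[
C_{\kappa,n}=\sum_{\ell\ \rm fast}w_\ell(g_\kappa)\frac{(-z_\ell)^n}{\zeta_\ell^{n+1}},\quad
C'_{\kappa,n}=\sum_{\ell\ \rm slow}w_\ell(g_\kappa)(-\zeta_\ell)^nY_\ell,\quad
C''_{\kappa,n}=\sum_{\ell\ \rm slow}w_\ell(g_\kappa)(-\zeta_\ell)^n.
\]
These coefficients are constant within a block, and their number $\nu(r+2q)$ does not depend on $N$. Computing them and applying \eqref{slowup} takes $O(L)$ operations per block. Flatness is decided by scanning $\alpha$ over the block, which takes $O(S)$ operations and $O(1)$ memory. Each row that is not exceptional then costs $O(1)$.

In an exceptional row we form all the $\tilde y_\ell(i)$, at a cost of $O(L)$. The second case of \eqref{fast} requires $\tilde y_\ell(i-1)$. If row $i-1$ was not quiet, this value has just been formed. If it was quiet, we obtain the value from the first case of \eqref{fast}. The total cost is therefore
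\[
O\big(N+LN/S+LN^{1-\theta}\big)=O\big(N+N^{1-\theta}\log^2N\big)=O(N).
\]
We store a bounded number of values per mode, and a bounded number of moments, coefficients and recent values of $\psi$. The working memory is $O(L)=O(\log^2N)$.
\end{proof}

\begin{corollary}\label{cor}
Let $f,d,\alpha\in C^2[0,1]$. In $O(N)$ operations and $O(\log^2N)$ working memory one can compute the nodal values of a function $\tilde u_h$ with
\[
\max_{1\le i\le N}|\tilde u_h(x_i)-u_h(x_i)|=o(N^{-2}).
\]
In particular, $\tilde u_h$ inherits the estimate \eqref{rate} from $u_h$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:linear} with $s=2$ and $m=2+\gamma_*/2$, and use the postprocessing of Section 2.3 together with \eqref{uerr}.
\end{proof}

The operation counts in Theorem \ref{thm:linear} and Corollary \ref{cor} have optimal order, since $N$ values must be written.

\section{A lower bound for the working memory}

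A \emph{continuous one-pass solver with memory $\mathcal M$} is a map $\mbf b\mapsto\tv$ with the following property. For each $i_0$ there is a continuous map $\mathcal E_{i_0}:\mathbb R^{i_0}\to\mathbb R^{\mathcal M}$ such that $(\tilde v_i)_{i>i_0}$ depends only on $\mathcal E_{i_0}(b_1,\dots,b_{i_0})$ and $(b_i)_{i>i_0}$. The number of operations is unrestricted, and tables that do not depend on $\mbf b$ are free. Algorithm 1 is such a solver, with linear maps $\mathcal E_{i_0}$ and $\mathcal M=O(\log^2N)$.

Hankel matrices are a classical tool for bounding the dimension of a state. Song \cite{Song} used them to bound from below the number of exponential states needed for a constant-order fractional kernel. We apply this approach to the inverse of the variable-order matrix, and we treat nonlinear states by the Borsuk--Ulam argument of \cite{DHM}.

\begin{lemma}\label{lem:hankel}
Fix $\gamma^*\in[\gamma_*,1)$. For $g\in[\gamma_*,\gamma^*]$ let $\mbf H=(t_{l+j+1}(g))_{l,j=0}^{n-1}$. For large $n$ there is a subspace $X\subset\mathbb R^n$ of dimension $D=\lfloor(\ln n)^2/4\rfloor$ such that
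\[
\|\mbf H\mbf x\|\ge cn^{-15}\|\mbf x\|,\qquad\mbf x\in X,
\]
where $c>0$ depends only on $\gamma_*$ and $\gamma^*$.
\end{lemma}

\begin{proof}
We identify $\mbf x\in\mathbb R^n$ with the polynomial $P$ of degree less than $n$ that has coefficient vector $\mbf x$. By \eqref{tk} and Euler's integral, for $k\ge1$,
\[
t_k(g)=\frac{g(1+g)}{\Gamma(1-g)}\int_0^\infty e^{-\lambda k}\Big(\frac{\sinh(\lambda/2)}{\lambda/2}\Big)^2\lambda^{-g}\,d\lambda.
\]
The last two factors of the integrand are at least $1$ for $0<\lambda\le1$. Hence
\begin{equation}\label{quad}
\mbf x^T\mbf H\mbf x\ge c\int_0^1P(e^{-\lambda})^2e^{-\lambda}d\lambda=c\int_{1/e}^1P(z)^2dz.
\end{equation}
For $1\le k\le D$ define
\[
\chi_k=\tanh\Big(1+\frac k{\ln n}\Big),\qquad\mathcal B_k(z)=\prod_{j\ne k}\frac{z-\chi_j}{1-\chi_jz}.
\]
Then $\tanh1\le\chi_k\le1-e^{-2}n^{-1/2}$ and $\mathcal B_k(\chi_j)=0$ for $j\ne k$. Moreover,
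\[
|\mathcal B_k(\chi_k)|=\prod_{j\ne k}\tanh\frac{|j-k|}{\ln n}\ge\exp\Big(2\ln n\int_0^\infty\ln\tanh y\,dy\Big)=n^{-\pi^2/4}\ge n^{-3}.
\]
Since $|\mathcal B_k|\le1$ in the unit disc, its Taylor coefficients are bounded by $1$. Its Taylor polynomial $P_k$ of degree less than $n$ therefore satisfies
\[
|P_k(\chi_j)-\mathcal B_k(\chi_j)|\le\frac{\chi_j^n}{1-\chi_j}\le e^2\sqrt n\,\exp(-e^{-2}\sqrt n).
\]
Let $P=\sum_k\beta_kP_k$ with $\max_k|\beta_k|=1$, and choose $k$ with $|\beta_k|=1$. For large $n$ the preceding bounds give $|P(\chi_k)|\ge n^{-3}/2$. Thus the $P_k$ are linearly independent. Let $X$ be their span.

The coefficient vector of $P$ satisfies $\|\mbf x\|\le D\le n$, so $|P'|\le n^3$ on $[0,1]$. It follows that $|P|\ge n^{-3}/4$ on $[\chi_k-n^{-6}/4,\chi_k]$. By \eqref{quad},
\[
n\|\mbf x\|\,\|\mbf H\mbf x\|\ge\mbf x^T\mbf H\mbf x\ge cn^{-12}\ge cn^{-14}\|\mbf x\|^2.
\]
The lemma follows by homogeneity.
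\end{proof}

\begin{theorem}\label{thm:lower}
Let Assumption A hold. Suppose that, on an interval of positive length, $d\ge d_0>0$ and $2-\alpha\le\gamma^*$, where $\gamma^*<\min\{1,m\}$. Fix $C>0$. There is $c>0$ such that, for large $N$, every continuous one-pass solver satisfying
\[
\|\tv-\mbf A^{-1}\mbf b\|\le CN^{-m}\|\mbf b\|\qquad\text{for all }\mbf b\in\mathbb R^{N+1}
\]
has memory $\mathcal M\ge c\log^2N$.
\end{theorem}

\begin{proof}
Choose $\theta>0$ with $19\theta<\sigma/2$ and $\gamma^*+15\theta<m$, and let $n=\lfloor N^\theta\rfloor$. The given interval contains the nodes of at least $cN^{1-\theta}$ disjoint blocks of length $2n$. By Lemma \ref{lem:flat} one of them is flat, say $\{i_0-n+1,\dots,i_0+n\}$. We apply Lemma \ref{lem:hankel} with $g=\gamma_{i_0}$, and we partition $\mbf A$ after the index $i_0$:
\[
\mbf A=\begin{bmatrix}\mbf A_{11}&\mbf0\\ \mbf A_{21}&\mbf A_{22}\end{bmatrix}.
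\]
For $\mbf x\in X$ with $\|\mbf x\|=1$, let $\mbf y\in\mathbb R^{i_0}$ have the entries of $\mbf x$, in reverse order, in its last $n$ positions and zeros elsewhere. Put $\mbf b(\mbf x)=(\mbf A_{11}\mbf y,\mbf0)$. Then $\|\mbf b(\mbf x)\|\le Q$. The exact solution is $(\mbf y,\mbf w)$, where $\mbf A_{22}\mbf w=-\mbf A_{21}\mbf y$.

On the chosen block we have $a_i\ge d_0h^{\gamma^*}/2$, and $|t_k(\gamma_i)-t_k(g)|\le Q\eta n^3$ for $k<2n$. Using the first $n$ rows of $\mbf A_{21}$, the bound $\|\mbf A_{22}\|\le Q$, and $\eta n^{19}\to0$, we get
\begin{equation}\label{big}
\|\mbf w\|\ge c\|\mbf A_{21}\mbf y\|\ge cN^{-\gamma^*}\big(\|\mbf H\mbf x\|-Q\eta n^4\big)\ge cN^{-\gamma^*-15\theta}.
\end{equation}

Suppose that $\mathcal M<D$. By the Borsuk--Ulam theorem, the continuous map $\mbf x\mapsto\mathcal E_{i_0}(\mbf A_{11}\mbf y)$ takes the same value at two antipodal points $\pm\mbf x$ of the unit sphere of $X$. The inputs $\pm\mbf b(\mbf x)$ vanish after $i_0$, so they produce the same output after $i_0$. This output lies within $QCN^{-m}$ of both $\mbf w$ and $-\mbf w$. Thus $\|\mbf w\|\le QCN^{-m}$, which contradicts \eqref{big} for large $N$. Hence $\mathcal M\ge D\ge c\log^2N$.
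\end{proof}

\begin{remark}
The results of this paper are asymptotic. The constants grow as $\alpha_{max}\to2$ and, in Theorem \ref{thm:linear}, as $m\to s+2-\alpha_{max}$. We have not optimized them, analyzed rounding errors, or performed numerical experiments. Whether the factor $\log\log N$ in Theorem \ref{thm:block} can be removed for arbitrary right-hand sides and arbitrary $m$ remains open.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BeyMon} G. Beylkin, L. Monz\'on, Approximation by exponential sums revisited, Appl. Comput. Harmon. Anal. 28 (2010), 131--149.

\bibitem{BraLub} A. Brandt, A. A. Lubrecht, Multilevel matrix multiplication and fast solution of integral equations, J. Comput. Phys. 90 (1990), 348--370.

\bibitem{BraVen} A. Brandt, C. H. Venner, Multilevel evaluation of integral transforms with asymptotically smooth kernels, SIAM J. Sci. Comput. 19 (1998), 468--492.

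\bibitem{DHS} W. Dahmen, H. Harbrecht, R. Schneider, Compression techniques for boundary integral equations: asymptotically optimal complexity estimates, SIAM J. Numer. Anal. 43 (2006), 2251--2271.

\bibitem{DHM} R. A. DeVore, R. Howard, C. Micchelli, Optimal nonlinear approximation, Manuscripta Math. 63 (1989), 469--478.

\bibitem{DES} J. D\"olz, H. Egger, V. Shashkov, A fast and oblivious matrix compression algorithm for Volterra integral operators, arXiv:2103.12834 (2021).

\bibitem{FSW} Z.-W. Fang, H.-W. Sun, H. Wang, A fast method for variable-order Caputo fractional derivative with applications to time-fractional diffusion equations, Comput. Math. Appl. 80 (2020), 1443--1458.

\bibitem{GreStr} L. Greengard, J. Strain, A fast algorithm for the evaluation of heat potentials, Comm. Pure Appl. Math. 43 (1990), 949--963.

\bibitem{JZW} J. Jia, X. Zheng, H. Wang, A fast method for variable-order space-fractional diffusion equations, arXiv:1907.02697 (2019).

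\bibitem{LTK} W. Lei, G. Turkiyyah, O. Knio, Finite element discretizations for variable-order fractional diffusion problems, arXiv:2302.02863 (2023).

\bibitem{McL} W. McLean, Exponential sum approximations for $t^{-\beta}$, arXiv:1606.00123 (2016).

\bibitem{MetKla} R. Metzler, J. Klafter, The restaurant at the end of the random walk: recent developments in the description of anomalous transport by fractional dynamics, J. Phys. A 37 (2004), R161--R208.

\bibitem{PRT} V. Y. Pan, J. H. Reif, S. R. Tate, The power of combining the techniques of algebraic and numerical computing: improved approximate multipoint polynomial evaluation and improved multipole algorithms, Proc. 33rd IEEE Symposium on Foundations of Computer Science (1992), 703--713.

\bibitem{PanSun} H.-K. Pang, H.-W. Sun, A fast algorithm for the variable-order spatial fractional advection-diffusion equation, J. Sci. Comput. 87 (2021).

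\bibitem{Sau} S. Sauter, Variable order panel clustering, Computing 64 (2000), 223--261.

\bibitem{Song} Y. Song, The cost of long memory: state, context, and stability complexity in sequence models, arXiv:2610.08816 (2026).

\bibitem{WanWanSir} H. Wang, K. Wang, T. Sircar, A direct $O(N\log^2N)$ finite difference method for fractional diffusion equations, J. Comput. Phys. 229 (2010), 8095--8104.

\bibitem{ZFS1} J.-L. Zhang, Z.-W. Fang, H.-W. Sun, Exponential-sum-approximation technique for variable-order time-fractional diffusion equations, arXiv:2101.08125 (2021).

\bibitem{ZFS2} J.-L. Zhang, Z.-W. Fang, H.-W. Sun, Robust fast method for variable-order time-fractional diffusion equations without regularity assumptions, arXiv:2108.06101 (2021).

\bibitem{ZheWan} X. Zheng, H. Wang, An optimal-order numerical approximation to variable-order space-fractional diffusion equations on uniform or graded meshes, SIAM J. Numer. Anal. 58 (2020), 330--352.

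\end{thebibliography}

\end{document}
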